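\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\oR{\overline{\mathbb R}}
\def\ph{\varphi}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}

\title{\bf Characterizations of Convex Functions via Second Subderivatives without Weak Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

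\noindent{\small{\bf Abstract}. We prove that a proper lower semicontinuous function $\ph$ on $\R^n$ is convex if and only if its second subderivatives are nonnegative and its subjet $\{(x,v,\ph(x))\mid v\in\partial\ph(x)\}$ is closed and connected. No weak convexity, Lipschitz continuity or prox-regularity is assumed. Without connectedness, the subjet is a countable disjoint union of subjets of convex functions. As an application, we obtain a pointwise second-order test for the convexity of arbitrary closed connected sets.\\[1ex]
{\bf Key words}. Convexity, second subderivatives, subjets, graphical derivatives, viability\\[1ex]
{\bf Mathematics Subject Classification (2020).} 49J52, 49J53, 26B25, 52A20}

\section{Introduction}

A $\mathcal C^2$ function on $\R^n$ is convex exactly when its Hessians are positive semidefinite. For nonsmooth functions, nonnegativity of a generalized second derivative no longer suffices: the function $-\sqrt{|x|}$ has positive curvature wherever it has a subgradient. One has to decide what should be added to the second-order condition.

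\medskip
Most answers concern finite, locally Lipschitz functions. Huang and Ng \cite{hn} use second-order directional derivatives of regular functions, while \cite{ccyy,ch,clmn} use second-order subdifferentials for the classes $\mathcal C^{1,1}$, $\mathcal C^1$ and lower-$\mathcal C^2$. Extended-real-valued functions were treated by Phat \cite[Theorem~3.4]{phat}. He proved that a proper, lower semicontinuous (l.s.c.), {\em weakly convex} function $\ph$ is convex if and only if
\begin{equation}\label{H}
d^2\ph(x,v)(w)\ge0\quad\text{for all }(x,v)\in\gph\partial\ph,\ w\in\R^n,
\end{equation}
and that it is enough to test the points of generalized twice differentiability. Phat and Rockafellar \cite{pr} then studied nonnegativity of the variational modulus of convexity, a condition that implies both \eqref{H} and prox-regularity. They showed that it characterizes convexity for locally Lipschitz functions and for weakly convex functions \cite[Theorems~3.6 and 3.10]{pr}, and they used the modulus to characterize locally convex closed sets. They also showed that weak convexity cannot simply be replaced by prox-regularity or by local weak convexity \cite[Examples~3.7 and 3.12]{pr}.

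\medskip
Weak convexity is itself a uniform second-order lower bound. The aim of this paper is to replace it by a purely topological condition on first-order data, namely on the {\em subjet}
\[
\Gamma(\ph):=\{(x,v,\ph(x))\mid v\in\partial\ph(x)\}\subset\R^n\times\R^n\times\R
\]
(the name is taken from \cite{dil}). Our main result, Theorem~\ref{main}, says that {\em an arbitrary proper l.s.c.\ function is convex if and only if \eqref{H} holds and $\Gamma(\ph)$ is closed and connected}. Every weakly convex function has a closed connected subjet. Unlike weak convexity, this property is preserved by $\mathcal C^1$ perturbations and $\mathcal C^1$ changes of variables.

\medskip
We deduce this from a structure theorem. If $\Gamma(\ph)$ is closed and \eqref{H} holds, then each connected component of $\Gamma(\ph)$ is the {\em entire} subjet of a convex function. The two counterexamples of \cite{pr} are instances with two components. The proofs for weakly convex functions in \cite{phat,pr} rely on a smooth Moreau envelope, which is not available here. Instead, we use a viability argument to find flat pieces of the domain on which $\ph$ is convex, enlarge them by a maximum principle, and argue by downward induction on their dimension.

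\medskip
Section~\ref{sec2} collects the tools. Section~\ref{sec3} proves the two theorems and derives tests for $s$-convexity, for closed sets, and in terms of other generalized derivatives. Section~\ref{sec4} examines the hypotheses through examples, and Section~\ref{sec5} concludes.

\section{Preliminaries from Variational and Convex Analysis}\label{sec2}

Our terminology is that of \cite{roc,rw}. Let $\oR:=\R\cup\{\infty\}$, and let $\ph:\R^n\to\oR$ be proper and l.s.c. For $x\in\dom\ph$, the {\em regular subdifferential} $\widehat\partial\ph(x)$ is the closed convex set of all $v$ with $\ph(y)\ge\ph(x)+\la v,y-x\ra-o(\|y-x\|)$. The {\em limiting subdifferential} $\partial\ph(x)$ consists of the limits of $v_i\in\widehat\partial\ph(x_i)$ with $x_i\to x$ and $\ph(x_i)\to\ph(x)$. For a closed set $C$ with indicator $\delta_C$, the limiting normal cone is $N_C:=\partial\delta_C$. We write $T_C$ for the contingent cone and $\cl g$ for the l.s.c.\ hull of a function $g$. The {\em graphical derivative} $(D\partial\ph)(x,v)$ is the mapping whose graph is $T_{\gph\partial\ph}(x,v)$.

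The {\em second subderivative} is
\[
d^2\ph(x,v)(w):=\liminf_{\tau\downarrow0,\ w'\to w}\Delta^2_\tau\ph(x,v)(w'),\qquad
\Delta^2_\tau\ph(x,v)(w):=\frac{\ph(x+\tau w)-\ph(x)-\tau\la v,w\ra}{\tau^2/2}.
\]
By compactness of the unit sphere, \eqref{H} means that for each $(x,v)\in\gph\partial\ph$,
\begin{equation}\label{o2}
\ph(y)\ge\ph(x)+\la v,y-x\ra-o(\|y-x\|^2)\quad\text{as }y\to x,
\end{equation}
with no uniformity in $(x,v)$. In particular, \eqref{H} implies $\partial\ph=\widehat\partial\ph$.

The function $\ph$ is {\em twice epi-differentiable} at $x$ for $v$ if $\Delta_\tau^2\ph(x,v)$ epi-converges as $\tau\downarrow0$. It is {\em generalized twice differentiable} there if, in addition, the limit is a quadratic form plus the indicator of a linear subspace. It is {\em prox-regular} at $\bar x$ for $\bar v\in\partial\ph(\bar x)$ if there are $\ve,r>0$ such that
\begin{equation}\label{prox}
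\ph(y)\ge\ph(x)+\la v,y-x\ra-\tfrac r2\|y-x\|^2\quad\text{for }\|y-\bar x\|\le\ve
\end{equation}
whenever $v\in\partial\ph(x)$, $\|x-\bar x\|<\ve$, $\|v-\bar v\|<\ve$ and $\ph(x)<\ph(\bar x)+\ve$. It is {\em $s$-convex} if $\ph-\frac s2\|\cdot\|^2$ is convex, and {\em weakly convex} if this holds for some $s<0$.

\begin{Proposition}[\bf standard facts on convex functions]\label{facts}
Let $f$ and $f_i$ be proper, l.s.c.\ and convex.
\begin{itemize}
\item[\bf(i)] If $b\in\ri\dom f$, then $f(x)=\lim_{\tau\downarrow0}f(x+\tau(b-x))$ for every $x$.
\item[\bf(ii)] If $\partial f(x)\ne\emptyset$, its recession cone is $N:=N_{\cl\dom f}(x)$, and $\partial f(x)=\cl\conv S+N$. Here $S$ is the set of limits of gradients of $f$, taken relative to $\aff\dom f$, at points of $\ri\dom f$ that tend to $x$.
\item[\bf(iii)] The mapping $\partial f$ is maximal monotone, and $J_f:=(I+\partial f)^{-1}$ is single-valued and nonexpansive on $\R^n$. If $x_i\to x$ and $v_i\in\partial f(x_i)$ are bounded, then $f(x_i)\to f(x)$. Hence $\Gamma(f)$ is closed and homeomorphic to $\R^n$.
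\item[\bf(iv)] If $f_i$ epi-converges to $f$, then every point of $\Gamma(f)$ is a limit of points $q_i\in\Gamma(f_i)$.
\end{itemize}
\end{Proposition}

For (i) and (ii), see \cite[Theorems~7.5 and 25.6]{roc}; for (iii), see \cite[Chapter~12]{rw}. In (iv), Attouch's theorem \cite[Theorem~12.35]{rw} provides $(x_i,v_i)\in\gph\partial f_i$ converging to a given $(x,v)\in\gph\partial f$. The values converge because $f_i(x_i)\le f_i(x_i')+\la v_i,x_i-x_i'\ra$, where $x_i'\to x$ is chosen with $f_i(x_i')\to f(x)$.

We also need Haddad's viability theorem \cite{had}; see also \cite[Chapter~4]{ac}.

\begin{Proposition}[\bf viability]\label{viab}
Let $X\subset\R^m$ be locally compact, and let $F:X\rightrightarrows\R^m$ be upper semicontinuous with compact convex values. Suppose that $F(z)\cap T_X(z)\ne\emptyset$ for all $z\in X$. Then for each $z_0\in X$ there are $T>0$ and an absolutely continuous $z:[0,T]\to X$ with $z(0)=z_0$ and $\dot z\in F(z)$ almost everywhere.
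\end{Proposition}

\section{Characterizations of Lower Semicontinuous Convex Functions}\label{sec3}

We start with two auxiliary results that do not involve subgradients. The first is a classical argument of Schwarz.

\begin{Lemma}[\bf one-dimensional test]\label{schwarz}
Let $g$ be continuous on an interval. Suppose that for each interior point $\tau$ there is $c\in\R$ with $g(\tau')\ge g(\tau)+c(\tau'-\tau)-o(|\tau'-\tau|^2)$. Then $g$ is convex.
\end{Lemma}
\begin{proof}
If $g$ exceeds one of its chords $\ell$, then $g(\tau)-\ell(\tau)+\ve\tau^2$ has an interior local maximizer $\tau$ for some $\ve>0$. There $g(\tau+h)+g(\tau-h)-2g(\tau)\le-2\ve h^2$ for small $h$, contrary to the assumption.
\end{proof}

The second lemma describes a piece of the boundary of a nonconvex domain. Step~1 of its proof is the classical touching argument (cf.\ \cite[Section~2.1]{hor}), and the quadratic test for concavity in Step~2 is familiar from viscosity theory \cite{all}. The additional feature we need is that the relevant boundary points can be reached through open convex subsets.

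\begin{Lemma}[\bf boundaries of nonconvex domains]\label{cap}
Let $\Omega\subset\R^k$ be open, connected and not convex. Then there are affine coordinates $(\sigma,\zeta,t)\in\R^j\times\R^{k-1-j}\times\R$ with $j\ge1$, numbers $r,\eta>0$, and a convex function $H:\R^j\to\R$ with the following properties.
\begin{itemize}
\item[\bf(i)] $H(0)=0$, $H(\sigma)>0$ for $\sigma\neq0$, and $(\sigma,0,t)\in\Omega$ whenever $\|\sigma\|\le r$ and $-\eta\le t<H(\sigma)$.
\item[\bf(ii)] Let $\|\sigma_0\|<r$, and suppose that $H$ is affine on no nondegenerate segment with midpoint $\sigma_0$. Then $(\sigma_0,0,H(\sigma_0))\notin\Omega$, and some open convex set $B\subset\Omega$ contains $(\sigma_0,0,t)$ for all $t\in(-\eta,H(\sigma_0))$.
\end{itemize}
\end{Lemma}
\begin{proof}
Say that $\Omega$ has a {\em contact of index $j$} if, in some affine coordinates $(s,t)\in\R^{k-1}\times\R$, the origin is not in $\Omega$ but all nearby points with $t<q(s)$ are, where $q$ is a quadratic form with exactly $j$ positive eigenvalues. Given a compact set $Q$ with $Q\times\{-\eta\}\subset\Omega$, define the l.s.c.\ {\em height function}
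\[
h(s):=\min\big(\{t\in[-\eta,\eta]\mid(s,t)\notin\Omega\}\cup\{\eta\}\big),\quad s\in Q.
\]
A translation and a shear give the following observation.
\begin{itemize}
\item[$(*)$] If $q$ is a quadratic polynomial and $h-q$ has a local minimum at an interior point of $Q$ where $h<\eta$, then there is a contact whose index is the number of positive eigenvalues of $\nabla^2q$.
\end{itemize}

\noindent{\bf Step 1.} {\em There is a contact of positive index.} Since $\Omega$ is polygonally connected and not convex, there are noncollinear $a,b,c$ with $[a,b]\cup[b,c]\subset\Omega$ and $[a,c]\not\subset\Omega$. After shrinking the triangle homothetically toward $b$, we may assume that all its points outside $[a,c]$ lie in $\Omega$. Choose coordinates $(s_1,s',t)$ with $a,c=(\pm1,0,0)$ and $b=(0,0,-1)$.

For small $\eta$, and then small $\rho$, the set $Q=\{|s_1|\le1,\ \|s'\|\le\rho\}$ satisfies $Q\times\{-\eta\}\subset\Omega$, and $h=\eta$ where $|s_1|=1$. Also $h(s_1,0)\le0$ for some $s_1$. For large $C$, the function $h(s)-\frac\eta2s_1^2+C\|s'\|^2$ is positive on the boundary of $Q$ and has a nonpositive minimum. At a minimizer $h\le\eta/2$, so $(*)$ applies.

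\medskip\noindent{\bf Step 2.} {\em Convex subsets of $\Omega$.} Take a contact of {\em maximal} index $j$, with coordinates $s=(\sigma,\zeta)$ in which $q(s)\ge\|\sigma\|^2-\|\zeta\|^2$. For small $\eta,r$ with $r^2<\eta$, the height function on $Q=\{\|\sigma\|\le r,\ \|\zeta\|\le r/2\}$ is defined and satisfies
\[
h(0)=0,\qquad h(\sigma,\zeta)\ge\|\sigma\|^2-\|\zeta\|^2.
\]
Fix $p\in\R^j$ with $\|p\|\le r/8$. For $0\le\kappa\le1/8$ and $\|\zeta\|<r/2$, put
\[
\theta_\kappa(\zeta):=\min\Big\{\frac{r^2}4,\ \min_{\|\sigma\|\le r}\big[h(\sigma,\zeta)-\la p,\sigma\ra-\kappa\|\sigma\|^2\big]\Big\}.
\]
This function is bounded and l.s.c. The bracket is at least $r^2/2$ if $\|\sigma\|=r$ or $h(\sigma,\zeta)=\eta$.

We claim that $\theta_\kappa$ is concave for $\kappa>0$. Otherwise there are a segment, with longitudinal coordinate $\tau\in[0,1]$ and transversal coordinates $\zeta'$, and $\ve>0$ such that $\theta_\kappa$ lies $3\ve$ below its chord $\ell(\tau)$ at some point of the segment. Put $q_1:=\ell(\tau)+\ve\tau^2-C\|\zeta'\|^2$. For a thin cylinder around the segment and large $C$, we have $\theta_\kappa-q_1\ge-2\ve$ on the boundary of the cylinder. So $\theta_\kappa-q_1$ has an interior local minimizer $\zeta_0$.

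If $\theta_\kappa(\zeta_0)=r^2/4$, then $q_1$ has a local maximum at $\zeta_0$, which is impossible. Otherwise $h-\la p,\sigma\ra-\kappa\|\sigma\|^2-q_1(\zeta)$ has a local minimum at an interior point of $Q$ where $h<\eta$. By $(*)$ there is a contact of index $j+1$, which is also impossible. This proves the claim.

Letting $\kappa\downarrow0$ shows that $\theta_0$ is concave. Consequently,
\[
B_p:=\{(\sigma,\zeta,t)\mid\|\sigma\|<r,\ \|\zeta\|<r/2,\ -\eta<t<\theta_0(\zeta)+\la p,\sigma\ra\}
\]
is an open convex subset of $\Omega$.

\medskip\noindent{\bf Step 3.} {\em Construction of $H$.} The set $O:=\{(\sigma,t)\mid\|\sigma\|\le r,\ h(\sigma,0)\le t\le\eta\}$ is compact. Define $H$ by
\[
\epi H=\conv O+\{(\sigma,t)\mid t\ge\tfrac r8\|\sigma\|\}.
\]
Then $H$ is convex and $\frac r8$-Lipschitz, and $H\le h(\cdot,0)$ for $\|\sigma\|\le r$. Since $0\in\conv O\subset\{t\ge\|\sigma\|^2\}$, assertion (i) follows.

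For $\sigma_0$ as in (ii), the point $(\sigma_0,H(\sigma_0))$ is extreme in $\epi H$ and hence belongs to $O$. Thus $h(\sigma_0,0)=H(\sigma_0)\le r^2/8<\eta$, so $(\sigma_0,0,H(\sigma_0))\notin\Omega$. Take $p\in\partial H(\sigma_0)$. The number $H(\sigma_0)-\la p,\sigma_0\ra$ is nonpositive and bounds $h(\cdot,0)-\la p,\cdot\ra$ from below. It is therefore at most $\theta_0(0)$, and $B=B_p$ has the required property.
\end{proof}

{\em In Lemmas~\ref{patch}--\ref{global} we assume that $\ph$ is proper and l.s.c., that $\Gamma(\ph)$ is closed, and that \eqref{H} holds.} Since $\partial\ph=\widehat\partial\ph$, the sets $\partial\ph(x)$ are closed and convex, and
\begin{equation}\label{touch}
f\text{ convex},\quad f\ge\ph,\quad f(x)=\ph(x)\quad\Longrightarrow\quad\partial\ph(x)\subset\partial f(x).
\end{equation}
For $x\in\dom\partial\ph$, let $R(x)$ be the recession cone of $\partial\ph(x)$, and put
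\begin{gather*}
E(x):=R(x)\cap(-R(x)),\qquad L(x):=E(x)^\perp,\\
P(x):=\{w\in L(x)\mid\la\xi,w\ra<0\text{ for all nonzero }\xi\in R(x)\cap L(x)\}.
\end{gather*}
The cone $P(x)$ is the relative interior of the polar of $R(x)$. It is nonempty and open in $L(x)$, and its polar is $R(x)$. We call $\dim L(x)$ the {\em rank} of $x$. Closedness of $\Gamma(\ph)$ gives
\begin{equation}\label{osc}
\Gamma(\ph)\ni(x_i,v_i,\ph(x_i))\to(x,v,\alpha),\quad E(x_i)\ni a_i\to a\quad\Longrightarrow\quad a\in E(x),
\end{equation}
because $v+\lambda a\in\partial\ph(x)$ for all $\lambda\in\R$. The proof uses three notions.
\begin{itemize}
\item A {\em patch} is a nonempty, relatively open, convex set $B\subset\dom\partial\ph$ such that $\ph$ is convex on $B$ and $z+L(z)=\aff B$ for all $z\in B$. We put $f_B:=\cl(\ph+\delta_B)$. This function is proper and convex, and $f_B\ge\ph$, with equality on $B=\ri\dom f_B$.
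\item A {\em sheet} is a proper l.s.c.\ convex function $f$ with $\Gamma(f)\subset\Gamma(\ph)$.
\item A point $x\in\dom\partial\ph$ has the {\em cone property} if, for each compact convex $W\subset P(x)$ with $\aff W=L(x)$, the set $x+(0,\ve)\ri W$ is a patch for some $\ve>0$, and $\ph(x+\tau w)\to\ph(x)$ as $\tau\downarrow0$ for all $w\in W$.
\end{itemize}

\begin{Lemma}[\bf closure of a patch]\label{patch}
Let $B$ be a patch and $x\in\dom\partial f_B$. Then
\[
\ph(x)=f_B(x),\quad\partial f_B(x)=\partial\ph(x)+N_{\cl B}(x),\quad x+L(x)=\aff B,\quad B-x\subset P(x).
\]
\end{Lemma}
\begin{proof}
Let $L$ be the subspace parallel to $\aff B$. Write $\partial f_B(x)=\cl\conv S+N$ as in Proposition~\ref{facts}(ii), so that $S\ne\emptyset$. Let $g\in S$ be the limit of relative gradients $g_i$ at points $x_i\in B$ with $x_i\to x$. By \eqref{touch}, $\partial\ph(x_i)\subset g_i+L^\perp$, and equality holds since $E(x_i)=L^\perp$. Moreover, $\ph(x_i)=f_B(x_i)\to f_B(x)$. Closedness of $\Gamma(\ph)$ yields $\ph(x)=f_B(x)$ and $g+L^\perp\subset\partial\ph(x)$. Together with \eqref{touch}, this gives
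\[
\cl\conv S+L^\perp\subset\partial\ph(x)\subset\partial f_B(x).
\]
The formula for $\partial f_B(x)$ follows, as does $L^\perp\subset R(x)\subset N$. Since $N\cap(-N)=L^\perp$, we get $L(x)=L$. Finally, $\la\xi,b-x\ra<0$ for $b\in B$ and nonzero $\xi\in N\cap L$, because $B$ is relatively open.
\end{proof}

\begin{Lemma}[\bf properties of sheets]\label{sheet}\
\begin{itemize}
\item[\bf(i)] If $f$ is a sheet, then $B:=\ri\dom f$ is a patch and $f=f_B$. Every $x\in\dom\partial f$ satisfies $\partial f(x)=\partial\ph(x)$ and $P(x)=\bigcup_{\tau>0}\tau^{-1}(B-x)$, and has the cone property.
\item[\bf(ii)] Let $f_i$ be sheets and let $q_i\in\Gamma(f_i)$ converge to $q$. Then a subsequence of $(f_i)$ epi-converges to a sheet $f$ with $q\in\Gamma(f)$.
\end{itemize}
\end{Lemma}
\begin{proof}
(i) Since $f=\ph$ on $\dom\partial f\supset B$, we have $f=\cl(\ph+\delta_B)\ge\ph$. By \eqref{touch}, $\partial f=\partial\ph$ on $\dom\partial f$, and so $R(x)=N_{\cl B}(x)$ there. This shows that $B$ is a patch and gives the formula for $P(x)$. The sets $\tau^{-1}(B-x)$ are open in $L(x)$ and increase as $\tau\downarrow0$. Hence a compact $W\subset P(x)$ satisfies $x+\tau W\subset B$ for all small $\tau>0$. The cone property now follows from Proposition~\ref{facts}(i).

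(ii) Write $q=(x,v,\alpha)$. By compactness of epi-convergence \cite[Theorem~7.6]{rw}, a subsequence epi-converges to an l.s.c.\ convex function $f$. We have $f(x)\le\alpha$ and $f\ge\alpha+\la v,\cdot-x\ra$, so $f$ is proper and $q\in\Gamma(f)$. Proposition~\ref{facts}(iv) and closedness give $\Gamma(f)\subset\Gamma(\ph)$.
\end{proof}

The next lemma produces line segments in $\dom\ph$, a set about which we have assumed nothing.

\begin{Lemma}[\bf existence of patches]\label{local}
Let $\bar x\in\dom\partial\ph$ have rank $k$. Suppose that there is no convergent sequence $(x_i,v_i,\ph(x_i))$ in $\Gamma(\ph)$ with $x_i\to\bar x$ and all $x_i$ of rank greater than $k$. Then $\bar x$ has the cone property.
\end{Lemma}
\begin{proof}
The case $k=0$ is trivial. Assume $k\ge1$, $\bar x=0$ and $\ph(0)=0$. Put $L:=L(0)$ and $E:=E(0)$, and write points as $y=(s,t)\in L\times E$. Let $W$ be as in the cone property, scaled so that it lies in the unit ball.

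\medskip\noindent{\bf Step 1.} {\em Localization.} Pick $p_0\in\partial\ph(0)\cap L$ and put $c:=\|p_0\|$. The set
\[
\{p\in\partial\ph(0)\cap L\mid\la p,w\ra\ge-c-1\text{ for some }w\in W\}
\]
contains $p_0$ and is bounded. Otherwise we would find a unit vector $\xi\in R(0)\cap L$ and $w\in W$ with $\la\xi,w\ra\ge0$. Choose $M$ so that this set lies in the ball of radius $M-2$, and define
\[
K(y):=\{p\in\partial\ph(y)\cap L\mid\|p\|\le M\},\qquad D:=\{y\mid\|y\|\le\delta,\ |\ph(y)|\le\delta,\ K(y)\ne\emptyset\}.
\]
The set $\{(y,p,\ph(y))\mid y\in D,\ p\in K(y)\}$ is compact. Thus $D$ is compact and $\ph$ is continuous relative to $D$. For small $\delta>0$ the following hold.
\begin{itemize}
\item[(a)] If $y\in D$, $p\in K(y)$, $w\in W$ and $\la p,w\ra\ge-c-1$, then $\|p\|\le M-1$.
\item[(b)] For $y\in D$, the space $L(y)$ is the graph of a linear map $A(y):L\to E$ with $\|A(y)\|\le1$. The mapping $A$ is continuous on $D$, and $A(0)=0$.
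\end{itemize}
Indeed, (a) follows from closedness and the choice of $M$. For (b), let $y_i\to0$, $\ph(y_i)\to0$ and $K(y_i)\ne\emptyset$. By hypothesis, $\dim E(y_i)\ge n-k$ for large $i$. Then \eqref{osc} forces $\dim E(y_i)=n-k$ for large $i$ and $E(y_i)\to E$. This gives $A$ for small $\delta$. Its continuity follows from \eqref{osc}, since the rank is constant on $D$.

Let $y\in D$, $p\in K(y)$ and $a\in E$. Then $(p-A(y)^*a,a)\in\partial\ph(y)$. Writing $y'-y=\Delta y=(\Delta s,\Delta t)$, we obtain from \eqref{o2} that
\begin{equation}\label{est1}
\ph(y')-\ph(y)\ge\la p,\Delta s\ra+\la a,\Delta t-A(y)\Delta s\ra-o(\|\Delta y\|^2).
\end{equation}
By using the finitely many vectors $a=\pm\sqrt n\,e_l$, where $(e_l)$ is an orthonormal basis of $E$, we may replace the middle term by $\|\Delta t-A(y)\Delta s\|$.

\medskip\noindent{\bf Step 2.} {\em A tangency condition.} Fix $w\in W$ and put $\omega(y):=\max\{\la p,w\ra\mid p\in K(y)\}$. The set
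\[
X:=\{(\tau,y,\ph(y))\mid0\le\tau\le1,\ y\in D,\ \omega(y)\ge-c-\tau\}
\]
is compact and contains the origin. Let $X_0$ be its relatively open subset on which $\tau<1$, $\|y\|<\delta$ and $|\ph(y)|<\delta$. We claim that
\begin{equation}\label{tang}
\big(1,(w,A(y)w),\omega(y)\big)\in T_{X_0}(\tau,y,\ph(y))\quad\text{for all }(\tau,y,\ph(y))\in X_0.
\end{equation}
Fix such a point, and take $p\in K(y)$ with $\la p,w\ra=\omega(y)$. By (a), $\|p\|\le M-1$. Hence, for all $b\in L$,
\begin{equation}\label{est2}
\ph(y')-\ph(y)+M\|\Delta s-b\|\ge\la p,b\ra+\|\Delta s-b\|+\|\Delta t-A(y)\Delta s\|-o(\|\Delta y\|^2),
\end{equation}
with a remainder independent of $b$. Choose $\rho>0$ so that this remainder is at most $\|\Delta y\|/4$ when $\|\Delta y\|\le\rho$. Define the $M$-Lipschitz function
\[
m(b):=\min\{\ph(y')-\ph(y)+M\|\Delta s-b\|\mid\|y'-y\|\le\rho\},\quad b\in L.
\]
The right side of \eqref{est2} is at least $\|\Delta y\|/4-M\|b\|$, whereas $m(b)\le M\|b\|$. Thus $m(0)=0$, and every minimizer satisfies $\|\Delta y\|\le8M\|b\|$. In particular, for small $b$ the minimizers lie inside the ball.

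For small $b$, {\em each $p'\in\partial m(b)$ belongs to $K(y')$ for some minimizer $y'$.} To see this, let $y'=(s',t')$ be a minimizer and let $y''=(s'',t'')$ be close to it. Then
\[
\ph(y'')-\ph(y')\ge m(b+s''-s')-m(b),
\]
which proves the statement for $p'\in\widehat\partial m(b)$. It extends to limiting subgradients by compactness of the ball and closedness of $\Gamma(\ph)$, because $\ph(y')=\ph(y)+m(b)-M\|\Delta s-b\|$ at minimizers. In particular, $\partial m(0)\subset K(y)$.

Put $\gamma(h):=\max\{\la p',w\ra\mid p'\in\partial m(hw)\}$. This is Clarke's directional derivative of $m$ at $hw$ in the direction $w$. Hence $\frac d{dh}m(hw)\le\gamma(h)$ almost everywhere, and $\limsup_{h\downarrow0}\gamma(h)\le\gamma(0)\le\omega(y)$. It follows that $m(hw)\le h\omega(y)+o(h)$. On the other hand, \eqref{est2} gives
\begin{equation}\label{est3}
m(hw)\ge h\omega(y)+\|\Delta s-hw\|+\|\Delta t-A(y)\Delta s\|-o(h^2),
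\end{equation}
uniformly over the minimizers $y'$ for $b=hw$. These minimizers therefore satisfy
\begin{equation}\label{est4}
y'=y+h(w,A(y)w)+o(h),\qquad\ph(y')=\ph(y)+h\omega(y)+o(h).
\end{equation}
There are $h_i\downarrow0$ with $\gamma(h_i)\ge\omega(y)-h_i$. Otherwise integration would give $m(hw)\le h\omega(y)-h^2/2$ for small $h$, contradicting \eqref{est3}. For large $i$ we can thus choose minimizers $y_i\in D$ for $b=h_iw$ with $\omega(y_i)\ge-c-\tau-h_i$. Then $(\tau+h_i,y_i,\ph(y_i))\in X_0$, and \eqref{est4} proves \eqref{tang}.

\medskip\noindent{\bf Step 3.} {\em The viable curves are straight.} Apply Proposition~\ref{viab} on $X_0$, starting at the origin, with
\[
F(\tau,y,\alpha):=\{1\}\times\{(w,A(y)w)\}\times[-M,M].
\]
Put $\ve:=\frac12\min\{1,\delta/M\}$, which does not depend on $w$. Along solutions, $\|\dot y\|\le2\le M$ and $|\dot\alpha|\le M$. So a solution on $[0,T)$ with $T\le\ve$ has a limit in $X_0$ and can be continued. We obtain a curve $y(\tau)=(\tau w,t(\tau))\in D$ on $[0,\ve]$ with $\dot t=A(y)w$. It is of class $\mathcal C^1$, and $t(0)=\dot t(0)=0$.

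By \eqref{est1} and Lemma~\ref{schwarz}, the function $\ph(y(\tau))-\la a,t(\tau)\ra$ is convex for {\em every} $a\in E$. Replace $a$ by $\pm\lambda a$, divide by $\lambda$, and let $\lambda\to\infty$. This shows that $t$ is affine, and so $t\equiv0$.

We have proved that $[0,\ve]W\subset D$. Thus $\ph$ is continuous relative to this set. By \eqref{o2} and Lemma~\ref{schwarz}, it is convex on $B:=(0,\ve)\ri W$. For $z\in B$, the projection of $\partial\ph(z)$ onto $L$ lies in the bounded subdifferential of $\ph|_B$ relative to $L$. Hence $E(z)\subset E$, and equality holds by (b). So $B$ is a patch.
\end{proof}

We now enlarge patches to sheets. The difficulty is that \eqref{H} gives no information at boundary points where the slope is infinite. The maximization in the next proof selects a boundary point of finite slope.

\begin{Lemma}[\bf from patches to sheets]\label{global}
Suppose that all points of rank $k$ have the cone property. Let $\mathcal A$ be a $k$-dimensional affine subspace, and let $\Omega$ be a connected component of the union of all patches with affine hull $\mathcal A$. Then $\Omega$ is a patch and $f_\Omega$ is a sheet.
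\end{Lemma}
\begin{proof}
The set $\Omega$ is open in $\mathcal A$, and $\ph|_\Omega$ is locally convex. Therefore $\ph|_\Omega$ is continuous, it is convex on every convex subset, and every nonempty convex $B\subset\Omega$ that is open in $\mathcal A$ is a patch. For such a set $B$,
\begin{equation}\label{enter}
x\in\dom\partial f_B,\quad w\in P(x)\quad\Longrightarrow\quad x+\tau w\in\Omega\ \text{ for all small }\tau>0.
\end{equation}
Indeed, by Lemma~\ref{patch}, $x$ has rank $k$ and $b-x\in P(x)$ for $b\in B$. Apply the cone property with $w,b-x\in\ri W$. The resulting patch has affine hull $\mathcal A$ and meets $B$, so it lies in $\Omega$.

\medskip\noindent{\bf Step 1.} {\em Selection of a boundary point.} Suppose that $\Omega$ is not convex, and apply Lemma~\ref{cap} in $\mathcal A$. For $M>0$ and $\|\sigma\|\le r$, put
\[
F(\sigma,t):=\ph(\sigma,0,t)+t^2-Mt,\qquad G(\sigma):=\inf\{F(\sigma,t)\mid-\eta\le t<H(\sigma)\}.
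\]
The function $G$ is finite, by convexity in $t$, and upper semicontinuous. Since $H(0)=0$, the value $G(0)$ is bounded below independently of $M$. Fix $0<t_1<\min_{\|\sigma\|=r}H(\sigma)$. On the sphere $\|\sigma\|=r$ we have $G(\sigma)\le F(\sigma,t_1)\to-\infty$ uniformly as $M\to\infty$. We may thus fix $M$ so that $G+\|\cdot\|^2$ attains its maximum at some $\sigma_0$ with $\|\sigma_0\|<r$. Then
\begin{equation}\label{conc}
G(\sigma_0+\beta)+G(\sigma_0-\beta)-2G(\sigma_0)\le-2\|\beta\|^2\quad\text{for all small }\beta.
\end{equation}
If $H$ were affine on a short segment centered at $\sigma_0$, then on that segment $G$ would be the marginal function of a convex function on a convex set. It would be convex there, contrary to \eqref{conc}. So Lemma~\ref{cap}(ii) applies. With $t_0:=H(\sigma_0)$, the point $x:=(\sigma_0,0,t_0)$ is not in $\Omega$, and a patch $B\subset\Omega$ with affine hull $\mathcal A$ contains $(\sigma_0,0,t)$ for $-\eta<t<t_0$.

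The strictly convex function $F(\sigma_0,\cdot)$ is strictly decreasing on $[-\eta,t_0)$. Otherwise $F(\sigma_0,t_2)<F(\sigma_0,t_3)$ for some $t_2<t_3$ in this interval. That inequality would persist for $\sigma$ near $\sigma_0$. Then $G(\sigma)=\min_{-\eta\le t\le t_3}F(\sigma,t)$ would be convex near $\sigma_0$, again contrary to \eqref{conc}. Proposition~\ref{facts}(i) now gives
\begin{equation}\label{value}
G(\sigma_0)=f_B(x)+t_0^2-Mt_0.
\end{equation}

\noindent{\bf Step 2.} {\em A subgradient at $x$.} Let $e$ be the vector that increases the coordinate $t$ by one and leaves $\sigma,\zeta$ fixed. Since $x\notin B$, the points $x+\tau e$ with $\tau>0$ lie outside $\cl B$. Hence $x$ is a local, and therefore global, minimizer of the convex function $f_B+t^2-Mt$ on the line $x+\R e$. This line meets $\ri\dom f_B$. The convex sum rule \cite[Theorem~23.8]{roc} provides $v'\in\partial f_B(x)$ with $\la v',e\ra=M-2t_0$.

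By Lemma~\ref{patch}, $\ph(x)=f_B(x)$, $-e\in P(x)$, and $v'=v''+\nu$ with $v''\in\partial\ph(x)$ and $\nu\in N_{\cl B}(x)$. As $\la\nu,e\ra\ge0$, we have $\la v'',e\ra\le M-2t_0$. Since $x\notin\Omega$, \eqref{enter} shows that $0\notin P(x)$. So there is a nonzero $\xi\in R(x)\cap L(x)$, and it satisfies $\la\xi,e\ra>0$. Adding a nonnegative multiple of $\xi$ to $v''$, we obtain
\[
v\in\partial\ph(x)\quad\text{with}\quad\la v,e\ra=M-2t_0.
\]

\noindent{\bf Step 3.} {\em Convexity of $\Omega$.} By \eqref{o2} at $(x,v)$ and by \eqref{value}, there are $p\in\R^j$ and $\rho\in(0,\eta)$ such that
\[
F(\sigma_0+\beta,t)\ge G(\sigma_0)+\la p,\beta\ra+(t-t_0)^2-\tfrac12\big(\|\beta\|^2+(t-t_0)^2\big)
\]
for $\|\beta\|\le\rho$ and $|t-t_0|\le\rho$. On the compact interval $[-\eta,t_0-\rho]$ we have $F(\sigma_0,\cdot)>G(\sigma_0)$. By continuity, $F(\sigma_0+\beta,\cdot)\ge G(\sigma_0)+\la p,\beta\ra$ on that interval for small $\beta$. Also $H(\sigma_0+\beta)<t_0+\rho$ for small $\beta$. Altogether,
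\[
G(\sigma_0+\beta)\ge G(\sigma_0)+\la p,\beta\ra-\tfrac12\|\beta\|^2\quad\text{for all small }\beta,
\]
which contradicts \eqref{conc}. Thus $\Omega$ is convex, and hence a patch.

\medskip
Finally, let $z\in\dom\partial f_\Omega$. By \eqref{enter} with $B=\Omega$, the cone $N_{\cl\Omega}(z)$ lies in the polar of $P(z)$, which is $R(z)$. Lemma~\ref{patch} then gives $\partial f_\Omega(z)=\partial\ph(z)$ and $f_\Omega(z)=\ph(z)$. So $f_\Omega$ is a sheet.
\end{proof}

We can now describe the functions with closed subjet that pass the test \eqref{H}.

\begin{Theorem}[\bf decomposition into convex functions]\label{dec}
Let $\ph:\R^n\to\oR$ be proper and l.s.c. Suppose that $\Gamma(\ph)$ is closed and that \eqref{H} holds. Then there is a finite or countable family $(f_i)$ of proper l.s.c.\ convex functions such that:
\begin{itemize}
\item[\bf(i)] The sets $\dom\partial f_i$ partition $\dom\partial\ph$, and $\ph=f_i$, $\partial\ph=\partial f_i$ on $\dom\partial f_i$.
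\item[\bf(ii)] The sets $\Gamma(f_i)$ are the connected components of $\Gamma(\ph)$.
\item[\bf(iii)] $\ph=\cl(\inf_if_i)$.
\end{itemize}
\end{Theorem}
\begin{proof}
We show that the family of all sheets has these properties.

\medskip\noindent{\em Covering.} We prove by downward induction on $k$ that each point $x$ of rank $k$ lies in $\dom\partial f$ for some sheet $f$. Assume this for all ranks greater than $k$, which is vacuous when $k=n$. If the hypothesis of Lemma~\ref{local} holds at $x$, then $x$ has the cone property. If it fails, there is a convergent sequence $(x_i,v_i,\ph(x_i))$ in $\Gamma(\ph)$ with $x_i\to x$ and all $x_i$ of rank greater than $k$. By the induction hypothesis and Lemma~\ref{sheet}(i), each term lies in the subjet of a sheet. By Lemma~\ref{sheet}(ii), so does the limit, and $x$ has the cone property by Lemma~\ref{sheet}(i).

Lemma~\ref{global} therefore applies in rank $k$. A patch $x+(0,\ve)\ri W$ given by the cone property lies in a component $\Omega$ for which $f_\Omega$ is a sheet. For $w\in\ri W$,
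\[
\ph(x)\le f_\Omega(x)\le\lim_{\tau\downarrow0}\ph(x+\tau w)=\ph(x).
\]
By \eqref{touch}, $x\in\dom\partial f_\Omega$. This completes the induction.

\medskip\noindent{\em Disjointness.} Let $f,f'$ be sheets and $x\in\dom\partial f\cap\dom\partial f'$. By Lemma~\ref{sheet}(i), the patches $\ri\dom f$ and $\ri\dom f'$ have affine hull $x+L(x)$. Both contain $x+\tau w$ for $w\in P(x)$ and small $\tau>0$. They thus lie in a single component $\Omega$ as in Lemma~\ref{global}, and $\ph\le f_\Omega\le f$. On $\dom\partial f$ these three functions agree, so $\partial f=\partial\ph\subset\partial f_\Omega$ there. Maximal monotonicity gives $\partial f=\partial f_\Omega$, and hence $f=f_\Omega$. In the same way $f'=f_\Omega$. This proves (i).

\medskip\noindent{\em Countability and components.} By (i), the map $f\mapsto J_f(0)$ is a bijection from the sheets onto $Z:=\{x\mid-x\in\partial\ph(x)\}$. By \eqref{o2}, each point of $Z$ is a strict local minimizer of $\ph+\frac12\|\cdot\|^2$. It is then the unique minimizer on some ball with rational center and radius, so $Z$ is at most countable.

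For $q\in\Gamma(\ph)$, put $\pi(q):=J_f(0)$, where $f$ is the unique sheet with $q\in\Gamma(f)$. We check that $\pi$ is continuous. Let $q_i\to q$, with corresponding sheets $g_i$ and $f$. By Lemma~\ref{sheet}(ii) and uniqueness, $g_i$ epi-converges to $f$. Proposition~\ref{facts}(iv) gives $(z_i,w_i)\in\gph\partial g_i$ tending to $(\pi(q),-\pi(q))$. Then
\[
\|\pi(q_i)-z_i\|=\|J_{g_i}(0)-J_{g_i}(z_i+w_i)\|\le\|z_i+w_i\|\to0,
\]
so $\pi(q_i)\to\pi(q)$. As $Z$ is at most countable, $\pi$ is constant on connected subsets of $\Gamma(\ph)$. Its fibers are the connected sets $\Gamma(f)$, which proves (ii).

\medskip
Finally, $\inf_if_i\ge\ph$, with equality on $\dom\partial\ph$. Every $x\in\dom\ph$ is a limit of points $x_l\in\dom\partial\ph$ with $\ph(x_l)\to\ph(x)$ \cite[Corollary~8.10]{rw}. This gives (iii).
\end{proof}

\begin{Theorem}[\bf convexity via second subderivatives without weak convexity]\label{main}
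For a proper l.s.c.\ function $\ph:\R^n\to\oR$, the following are equivalent:
\begin{itemize}
\item[\bf(i)] $\ph$ is convex.
\item[\bf(ii)] Condition \eqref{H} holds, and $\Gamma(\ph)$ is closed and connected.
\item[\bf(iii)] Condition \eqref{H} holds, $\Gamma(\ph)$ is closed, and for some $u\in\R^n$ the inclusion $u\in x+\partial\ph(x)$ has at most one solution $x$.
\end{itemize}
\end{Theorem}
\begin{proof}
Assertion (i) implies (ii) and (iii) by the subgradient inequality and Proposition~\ref{facts}(iii). Conversely, under (ii) or (iii), the family in Theorem~\ref{dec} has a single member. In case (iii) this is because the points $J_{f_i}(u)$ are distinct solutions of the inclusion. By Theorem~\ref{dec}(iii), $\ph$ equals that member.
\end{proof}

\begin{Corollary}[\bf strong and weak convexity]\label{sconv}
Let $\ph$ be proper and l.s.c., and let $s\in\R$. Then $\ph$ is $s$-convex if and only if $\Gamma(\ph)$ is closed and connected and $d^2\ph(x,v)(w)\ge s\|w\|^2$ for all $(x,v)\in\gph\partial\ph$ and $w\in\R^n$.
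\end{Corollary}
\begin{proof}
Put $\psi:=\ph-\frac s2\|\cdot\|^2$. The homeomorphism $(x,v,\alpha)\mapsto(x,v-sx,\alpha-\frac s2\|x\|^2)$ of $\R^{2n+1}$ carries $\Gamma(\ph)$ onto $\Gamma(\psi)$. Moreover, $d^2\psi(x,v-sx)=d^2\ph(x,v)-s\|\cdot\|^2$. Apply Theorem~\ref{main} to $\psi$.
\end{proof}

In particular, weakly convex functions have closed connected subjets. For functions that are continuous on their domains, the subjet need not be examined.

\begin{Corollary}[\bf functions continuous on their domains]\label{cont}
Let $\ph$ be proper, l.s.c.\ and continuous relative to $\dom\ph$, and let $\dom\partial\ph$ be path-connected. Then $\ph$ is convex if and only if \eqref{H} holds.
\end{Corollary}
\begin{proof}
If $\Gamma(\ph)\ni(x_l,v_l,\ph(x_l))\to(x,v,\alpha)$, then $x\in\dom\ph$. Hence $\alpha=\ph(x)$ and $v\in\partial\ph(x)$, so $\Gamma(\ph)$ is closed. Assume \eqref{H} and take $(f_i)$ from Theorem~\ref{dec}. If $x\in\dom\partial\ph$ is a limit of points of $\dom\partial f_i$, then $f_i(x)\le\ph(x)$, and $x\in\dom\partial f_i$ by \eqref{touch}. A path in $\dom\partial\ph$ therefore induces a partition of $[0,1]$ into countably many closed sets. By Sierpi\'nski's theorem \cite{sie}, only one of them is nonempty. So the family $(f_i)$ has a single member, and $\ph$ is convex. The converse is clear.
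\end{proof}

The Tietze--Nakajima theorem (see \cite{bk}) states that a closed, connected, locally convex subset of $\R^n$ is convex. The next result needs only an infinitesimal hypothesis at each point.

\begin{Corollary}[\bf convexity of closed sets]\label{sets}
A nonempty closed set $C\subset\R^n$ is locally convex if and only if, for all $x\in C$ and $v\in N_C(x)$,
\[
\la v,y-x\ra\le o(\|y-x\|^2)\quad\text{as }y\to x,\ y\in C.
\]
It is convex if and only if it is connected and satisfies this condition.
\end{Corollary}
\begin{proof}
Necessity is clear. For sufficiency, apply Theorem~\ref{dec} to $\delta_C$. The sheets are indicators of closed convex sets that partition $C$. Both assertions follow once we show that each of these sets is open in $C$.

Suppose that a point of one of them, $C_0$, is a limit of points $x_i$ from members $C_i\ne C_0$. Apply Lemma~\ref{sheet}(ii) to $(x_i,0,0)$. Along a subsequence, $C_i$ converges to $C_0$. Take $z\in\ri C_0$ and let $z_i$ be its projection onto $C_i$, so that $z\ne z_i\to z$. The unit vectors $(z-z_i)/\|z-z_i\|\in N_{C_i}(z_i)=N_C(z_i)$ have a cluster point $\xi\in N_C(z)=N_{C_0}(z)$. This cone is a subspace, so $-\xi\in N_C(z)$. But $\la-\xi,z_i-z\ra/\|z_i-z\|\to1$ along a subsequence, contradicting the hypothesis.
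\end{proof}

Under prox-regularity, the reduced tests of \cite[Theorem~3.4]{phat} remain valid. Since weakly convex functions are prox-regular, the following corollary contains that theorem in full. Its proof localizes the Moreau envelope argument of \cite{phat} and includes the fact about generalized twice differentiability from \cite{kmpv} that this argument uses.

\begin{Corollary}[\bf reduced tests]\label{reduced}
Let $\ph$ be proper, l.s.c.\ and prox-regular at every point of $\gph\partial\ph$, with $\Gamma(\ph)$ closed and connected. The following are equivalent:
\begin{itemize}
\item[\bf(i)] $\ph$ is convex.
\item[\bf(ii)] $d^2\ph(x,v)\ge0$ for all $(x,v)\in\gph\partial\ph$.
\item[\bf(iii)] $d^2\ph(x,v)\ge0$ at all points $(x,v)\in\gph\partial\ph$ of twice epi-differentiability.
\item[\bf(iv)] $d^2\ph(x,v)\ge0$ at all points $(x,v)\in\gph\partial\ph$ of generalized twice differentiability.
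\end{itemize}
\end{Corollary}
\begin{proof}
By Theorem~\ref{main}, only [(iv)$\Longrightarrow$(ii)] needs proof. After translating and subtracting an affine function, it suffices to treat the pair $(0,0)$ with $\ph(0)=0$. Take $\ve,r$ from \eqref{prox}. Let $\psi$ equal $\ph$ on the closed $\ve$-ball and $\infty$ elsewhere, and write $e_\lambda\psi(u):=\inf_y\{\psi(y)+\frac1{2\lambda}\|y-u\|^2\}$. By \cite[Proposition~13.37]{rw}, for a small $\lambda\in(0,1/r)$ the function $g:=e_\lambda\psi$ is $\mathcal C^{1,1}$ near $0$, with $g(0)=0$ and $\nabla g(0)=0$. Moreover, for $u$ near $0$ the infimum is attained at $x=u-\lambda v$, where $v=\nabla g(u)$. These pairs $(x,v)$ lie in $\gph\partial\ph$ and satisfy \eqref{prox}.

Let $g$ be twice differentiable at such a point $u$. The functions $\psi_\tau:=\frac12\Delta_\tau^2\psi(x,v)$ vanish at $0$, are bounded below by $-\frac r2\|\cdot\|^2$, and satisfy $e_\lambda\psi_\tau=\frac12\Delta^2_\tau g(u,v)$. By convergence of infima under epi-convergence with uniformly bounded level sets \cite[Theorem~7.33]{rw}, every epi-cluster point $\chi$ of $\psi_\tau$ as $\tau\downarrow0$ satisfies
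\[
e_\lambda\chi(w)=\tfrac12\la\nabla^2g(u)w,w\ra.
\]
Thus the coercive l.s.c.\ function $\widetilde\chi:=\chi+\frac1{2\lambda}\|\cdot\|^2$ has conjugate $\frac12\la Qy,y\ra$, where $Q:=\lambda I-\lambda^2\nabla^2g(u)$. The supremum defining this conjugate is attained, necessarily at its gradient $Qy$. Hence $\widetilde\chi(Qy)=\frac12\la Qy,y\ra$, while $\widetilde\chi\ge\widetilde\chi^{**}=\infty$ outside the range of $Q$. So $\chi$ is unique, and $\ph$ is generalized twice differentiable at $x$ for $v$.

By (iv), $\chi\ge0$, and therefore $\nabla^2g(u)$ is positive semidefinite. A $\mathcal C^{1,1}$ function on an open ball whose Hessian is positive semidefinite wherever it exists is convex \cite[Theorem~3.2]{phat}. We conclude that $\ph\ge g\ge0$ near $0$, which gives $d^2\ph(0,0)\ge0$.
\end{proof}

The graphical derivative test of \cite[Corollary~3.8]{phat} extends without prox-regularity. Recall that $v$ is a {\em proximal subgradient} at $x$ if $\ph(y)\ge\ph(x)+\la v,y-x\ra-O(\|y-x\|^2)$. The pointwise passage from graphical derivatives to growth used below is in the spirit of \cite{chnt}.

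\begin{Corollary}[\bf convexity via subgradient graphical derivatives]\label{graph}
A proper l.s.c.\ function $\ph$ is convex if and only if $\Gamma(\ph)$ is closed and connected, every limiting subgradient is proximal, and
\[
\la z,w\ra\ge0\quad\text{whenever }(x,v)\in\gph\partial\ph\text{ and }z\in(D\partial\ph)(x,v)(w).
\]
\end{Corollary}
\begin{proof}
Necessity follows from the subgradient inequality and Proposition~\ref{facts}(iii). For sufficiency we verify \eqref{o2}, assuming $x=v=0$ and $\ph(0)=0$. Let $\mu$ be the minimum of $d^2\ph(0,0)$ on the unit sphere, attained at $\bar w$, and suppose that $\mu<0$. Since the subgradient is proximal, $\mu$ is finite, and $\ph(y)\ge\frac\mu2\|y\|^2-o(\|y\|^2)$.

Take $\tau_i\downarrow0$ and $w_i\to\bar w$ with $\tau_i^{-2}\ph(\tau_iw_i)\to\mu/2$. Let $w_i'$ minimize
\[
\tau_i^{-2}\ph(\tau_iw)-\tfrac\mu2\|w\|^2+\|w-\bar w\|^2\quad\text{over }\|w-\bar w\|\le1.
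\]
Comparison with $w_i$ gives $w_i'\to\bar w$. By Fermat's rule, $\tau_i\big(\mu w_i'-2(w_i'-\bar w)\big)\in\partial\ph(\tau_iw_i')$ for large $i$. Thus $\mu\bar w\in(D\partial\ph)(0,0)(\bar w)$, a contradiction. Theorem~\ref{main} now applies.
\end{proof}

\section{Discussions and Examples}\label{sec4}

We first give a class of functions for which the topological hypothesis holds automatically, and then examine the roles of the assumptions.

\begin{Example}[\bf composite functions with $\mathcal C^1$ data]\rm
Let $\ph=g\circ\Phi+\psi$, where $g$ is proper, l.s.c.\ and convex, $\Phi$ is a $\mathcal C^1$ diffeomorphism of $\R^n$, and $\psi$ is of class $\mathcal C^1$. The homeomorphism
\[
(y,v,\alpha)\mapsto\big(x,\nabla\Phi(x)^*v+\nabla\psi(x),\alpha+\psi(x)\big),\qquad x=\Phi^{-1}(y),
\]
of $\R^{2n+1}$ carries $\Gamma(g)$ onto $\Gamma(\ph)$. Hence \eqref{H} alone decides whether $\ph$ is convex. Such functions need not be weakly convex, prox-regular or locally Lipschitz, as $\delta_{[-1,1]}(x)-|x|^{3/2}$ shows.
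\end{Example}

\begin{Example}[\bf several components]\rm
The functions $-\sqrt{|x|}$ and $\delta_{\{-1,1\}}$ from \cite[Examples~3.7 and 3.12]{pr} satisfy \eqref{H} and have closed subjets with two components. So connectedness cannot be dropped from Theorem~\ref{main}(ii). Components can also accumulate: put $\ph(0)=0$, $\ph(i^{-2})=i^{-1}$ for $i=1,2,\ldots$, and $\ph=\infty$ elsewhere on $\R$.
\end{Example}

\begin{Example}[\bf the role of function values]\rm
Let $\ph(0)=0$ and $\ph=1$ elsewhere on $\R$, as in \cite[Example~4.1]{phat}. This nonconvex function satisfies \eqref{H}. The set $\gph\partial\ph$ is the union of the two axes, so it is closed and connected. Thus $\Gamma(\ph)$ cannot be replaced by $\gph\partial\ph$ in Theorem~\ref{main}. The component $\{(x,0,1)\mid x>0\}$ of $\Gamma(\ph)$ is not the subjet of an l.s.c.\ convex function, so closedness is needed in Theorem~\ref{dec}.
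\end{Example}

\begin{Example}[\bf the reduced test needs an extra assumption]\rm
Let $c$ be the Cantor function, extended continuously by constants, and put $\ph(x):=-\int_0^xc$. This function is $\mathcal C^1$ and nonconvex, and it is locally affine off the Cantor set. If $x$ is in the Cantor set, then for each $i$ the function $c$ changes by at least $2^{-i-1}$ between $x$ and one of the points $x\pm3^{-i}$. With $\tau=2\cdot3^{-i}$ and the corresponding sign,
\[
\Delta_\tau^2\ph(x,\ph'(x))(\pm1)\le-\tfrac14(3/2)^i.
\]
So $\ph$ is not generalized twice differentiable at $x$. Condition (iv) of Corollary~\ref{reduced} therefore holds, and prox-regularity cannot be omitted there.
\end{Example}

\begin{Example}[\bf no localization in the subgradient variable]\rm
Let
\[
\ph(x_1,x_2):=x_1^2+\min\{|x_2|,\ |x_2-x_1^3|\}.
\]
Subgradients with $|v_2|<1$ occur only on the curves $x_2=0$ and $x_2=x_1^3$. At a nonzero point of either curve near the origin, $\ph$ is supported locally from below, with gradient $v$, by $y_1^2+v_2y_2$ or $y_1^2+v_2(y_2-y_1^3)$, respectively. Both functions are convex near the origin. Also $\partial\ph(0)=\{0\}\times[-1,1]$, and $\ph(y)\ge|y_2|$ near $0$. Hence $d^2\ph(x,v)\ge0$ at all points of $\gph\partial\ph$ near $(0,0)$.

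Now fix a small $\ve>0$ and let $a\downarrow0$. Take subgradients at $(a,0)$ and $(a,a^3)$ with second components $\ve$ and $-\ve$. Their differences satisfy $\la\Delta v,\Delta x\ra=-2\ve a^3$ and $\|\Delta x\|^2=a^6$. So $\ph$ is not prox-regular at $0$ for $0$. Theorem~\ref{main} therefore cannot be reduced to the prox-regular theory by working near a single pair $(x,v)$.
\end{Example}

\section{Conclusion}\label{sec5}

Nonnegative second subderivatives characterize convexity among all proper l.s.c.\ functions whose subjet is closed and connected, and this topological condition is necessary for convexity. When the subjet is only closed, the same test forces a decomposition into countably many convex functions. We do not know whether closedness can be omitted from Theorem~\ref{main}(ii). Our proof uses compactness and induction on dimension, so an extension to Hilbert spaces would require a different argument.

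\end{document}
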